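\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\BR}{\mathbf{BR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Weak Calibration is Hard: A Proof without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hazan and Kakade that a weak
calibration algorithm can be used to compute approximate Nash equilibria.
Our reduction is deterministic and loses nothing: calibration rate $F$, at any
precision, yields an $F$-approximate equilibrium. The analysis consists of one
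identity and H\"older's inequality. The same method also proves the original
guarantee for the original randomized reduction.
\end{abstract}

\section{Introduction}

Suppose that on a hundred mornings a forecaster announced a $30\%$ chance of
rain. If it rained on about thirty of those days, and her other announcements
fared equally well, then she is \emph{calibrated}.

The notion was studied by Dawid~\cite{Daw82}, and Foster and Vohra~\cite{FV98}
proved that a randomized forecaster can achieve it on every sequence of
outcomes. Kakade and Foster~\cite{KF08} showed that randomness is unnecessary
for \emph{weak} calibration, in which forecasts are grouped by continuous test
functions, and they linked this notion to Nash equilibria.

Abernethy and Mannor~\cite{AM11} asked whether one can calibrate efficiently
when there are many outcomes. For weak calibration, Hazan and
Kakade~\cite{HK12} showed that one cannot, unless $PPAD\subseteq RP$. Their
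main theorem turns a forecaster with rate $F$ at precision $\eps<1/d^3$ into a
randomized algorithm which, with probability above $1/2$, finds a
$(4F+22d\eps^{1/3})$-approximate equilibrium of a $d\times d$ game. Our main
result, Theorem~\ref{thm:main}, finds an $F$-approximate equilibrium with
certainty, and so gives their hardness result in a stronger form:

\begin{Cor}\label{cor:main}
Let $c>0$ be a constant. If, for every number of outcomes $n$ and every
precision $\eps>0$, a weak calibration algorithm reaches rate $\eps^c$ in total
time polynomial in $n$ and $1/\eps$, then every problem in $PPAD$ can be solved
in deterministic polynomial time. In particular, $PPAD\subseteq RP$.
\end{Cor}

Here total time is counted over all rounds, and includes writing out the
forecasts as rational vectors.

The proof in~\cite{HK12}, which builds on~\cite{KF08} and is sketched again
in~\cite{Per13}, goes through fixed points. It smooths the best response map,
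bounds the smoothing error and the Lipschitz constant, shows that a randomly
rounded forecast is an approximate fixed point, and converts that point into an
equilibrium. The later Nash dynamics of Foster and Hart~\cite{FH18,FH21} also
rest on approximate fixed points of a continuous approximate best response.
Theorem~\ref{thm:main} needs none of these steps. We answer each forecast with
an exact, pure best response. The players' incentive to deviate from the
forecast then \emph{equals} the inner product of the forecast error with a
payoff vector. Although the best response jumps, the payoff vector is linear in
the forecast, and weak calibration bounds the correlation of the error with
any linear function of the forecast.

The ingredients have precedents. We measure the incentive to deviate by the
function of Nikaid\^o and Isoda~\cite{NI55}, and writing it as an inner product
is the classical variational inequality form of Nash equilibrium. Foster and
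Vohra~\cite{FV97} used exact best responses to calibrated forecasts to reach
correlated equilibria. Hazan and Kale~\cite{HKl07} extracted fixed points from
a no-regret learner by playing against its current point. Closest in spirit is
the work of Farina and Perdomo~\cite{FP26}, who turn a multicalibrated
forecaster into a solver for \emph{expected} variational inequalities, a
tractable relaxation whose solutions are distributions. Our argument can be
read as a deterministic counterpart of that reduction, in which a single
forecast is the solution.

\section{Calibration}\label{sec:calibration}

We use the definitions of~\cite{HK12}. Let $\|\cdot\|$ be the $\ell_1$ norm and
$\Delta_n\subset\reals^n$ the set of distributions on $n$ outcomes. Each
outcome is identified with a standard basis vector. In round $t$, a
deterministic forecaster $\A$ announces
$p_t=\A(X_1,\ldots,X_{t-1})\in\Delta_n$ and then sees the outcome $X_t$.

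Fix a triangulation of $\Delta_n$ with finite vertex set $V$. For
$p\in\Delta_n$, let $\omega_v(p)$ be the barycentric coordinate of $p$ at the
vertex $v$ in a cell containing $p$, and zero if $v$ is not a corner of that
cell. Thus
\begin{equation}\label{eq:bary}
\omega_v(p)\ge0,\qquad \sum_{v\in V}\omega_v(p)=1,\qquad
\sum_{v\in V}\omega_v(p)\,v=p .
\end{equation}
The \emph{test functions} $\W^\eps=\{\omega_v\}$ have \emph{precision} $\eps$
if all cells have diameter less than $\eps$. In that case $\omega_v(p)>0$
implies $\|v-p\|\le\eps$.

\begin{Def}
The weak calibration rate of $\A$ on the outcomes $X_{1:T}$ is
\[
C_T=C_T(X_{1:T},\A,\W^\eps)
=\frac1T\sum_{v\in V}\Big\|\sum_{t=1}^T\omega_v(p_t)(X_t-p_t)\Big\| .
\]
\end{Def}

\section{Main Result}

We first fix notation for games, and then give the reduction.

\subsection{Nash equilibria in games}

A two player game is a pair of payoff matrices $U_1,U_2\in[0,1]^{d\times d}$.
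For mixed strategies $x,y\in\Delta_d$, let $\BR_1(y)$ be a strategy $x'$ that
maximizes $x'^\top U_1y$, and let $\BR_2(x)$ be a strategy $y'$ that maximizes
$x^\top U_2y'$. Ties are broken by a fixed measurable rule. Set
\[
\gap(x,y)=(\BR_1(y)-x)^\top U_1\,y\;+\;x^\top U_2\,(\BR_2(x)-y).
\]
The pair $(x,y)$ is an \emph{$\eta$-Nash equilibrium} ($\eta$-NE) if each of
the two terms is at most $\eta$. Both are nonnegative, so it suffices that
$\gap(x,y)\le\eta$.

The outcomes in the reduction are the $d^2$ pairs of pure strategies. For
$p\in\Delta_{d^2}$ with marginals $[p]_1$ and $[p]_2$, write
\[
\gap(p)=\gap([p]_1,[p]_2),\qquad \BR(p)=\BR_1([p]_2)\times\BR_2([p]_1),
\]
where $\times$ denotes the product of distributions.

As in~\cite{HK12}, the following result is used only to pass from the main
theorem to its corollary.

\begin{Thm}[Chen, Deng and Teng~\cite{CDT09}]\label{thm:ppad}
If an $\eta$-NE of every two player game with rational payoffs in $[0,1]$ can
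be computed in time polynomial in the size of the game and $1/\eta$, then every
problem in $PPAD$ can be solved in polynomial time.
\end{Thm}

\subsection{Computing an equilibrium with a calibration algorithm}

\begin{algorithm}[ht]
\caption{Approximate NE by exact best responses to $\A$}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a forecaster $\A$ on $d^2$ outcomes; a game $U_1,U_2$.
\FOR{$t=1,\ldots,T$}
\STATE $p_t\leftarrow\A(X_1,\ldots,X_{t-1})$
\STATE $X_t\leftarrow\BR(p_t)$, with each player taking her first pure best
response
\ENDFOR
\RETURN the marginals $([p_t]_1,[p_t]_2)$ of a forecast with the smallest
$\gap(p_t)$
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:main}
Let $\A$ be a forecaster on $d^2$ outcomes, and let $F=F(d^2,\W^\eps,T)$
satisfy $C_T(X_{1:T},\A,\W^\eps)\le F$ for all sequences $X_{1:T}$. Then, for
any $d$ and $\eps$, the forecasts in Algorithm~\ref{alg} satisfy
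\[
\frac1T\sum_{t=1}^T\gap(p_t)\le F .
\]
In particular, the algorithm always returns an $F$-NE.
\end{Thm}

The hypothesis, the outcome space and the number of rounds are those of the
main theorem of~\cite{HK12}, and the conclusion is stronger. The hardness
result follows at once.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Given a $d\times d$ game and $\eta\in(0,1)$, put
$\eps=\eta^{\lceil1/c\rceil}$, so that $\eps^c\le\eta$. Run
Algorithm~\ref{alg} with the assumed forecaster on $d^2$ outcomes at precision
$\eps$. The forecaster's total time, and hence $T$, is polynomial in $d$ and
$1/\eta$. The remaining work in a round is to compute two marginals, two best
responses and a gap. The output is an $\eta$-NE by Theorem~\ref{thm:main}, so
Theorem~\ref{thm:ppad} applies.
\end{proof}

Hazan and Kakade state their theorem for one particular procedure, and we prove
that statement too. Let $\delta=\eps^{1/3}$, let $\Pi$ be the Euclidean
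projection onto $\Delta_d$, and let $\xi$ be uniform on $[-\delta,\delta]^d$.
Their smooth best responses are
\[
\BR_{i,\delta}(z)=\E\big[\BR_i(\Pi(z+\xi))\big],\qquad
\BR_\delta(p)=\BR_{1,\delta}([p]_2)\times\BR_{2,\delta}([p]_1).
\]
Their procedure draws $X_t\sim\BR_\delta(p_t)$ in each round. At the end it
picks a uniformly random round $t$, picks a vertex $\hat v$ with probability
$\omega_{\hat v}(p_t)$, and returns the marginals of $\BR_\delta(\hat v)$.

\begin{Thm}[the form stated in~\cite{HK12}]\label{thm:smooth}
Let $\A$ and $F$ be as in Theorem~\ref{thm:main}, and let $0<\eps\le1$. The
output of the smoothed procedure is a $(4F+22d\eps^{1/3})$-NE with probability
greater than $1/2$.
\end{Thm}

This includes the range $d>2$, $\eps<1/d^3$ treated in~\cite{HK12}. Neither
Theorem~\ref{thm:main} nor Corollary~\ref{cor:main} depends on it.

\section{Analysis}

We need one observation about games and one about calibration.

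\subsection{The gap is an inner product}

Let $M$ be the $d^2\times d^2$ matrix with entries
\[
M\big((i,j),(k,l)\big)=U_1(i,l)+U_2(k,j)-1\;\in[-1,1].
\]
For $p,q\in\Delta_{d^2}$, summing these entries against $q(i,j)\,p(k,l)$ gives
\begin{equation}\label{eq:M}
q^\top Mp=[q]_1^\top U_1[p]_2+[p]_1^\top U_2[q]_2-1 .
\end{equation}
Subtracting the case $q=p$ from the case $q=\BR(p)$, we obtain
\begin{equation}\label{eq:gap}
\gap(p)=(\BR(p)-p)^\top Mp .
\end{equation}

\subsection{Calibration bounds inner products}

Attach to each vertex $v$ a vector $s_v$ with $\|s_v\|_\infty\le L$.
H\"older's inequality, applied at each vertex, gives
\begin{equation}\label{eq:holder}
\frac1T\sum_{v\in V}\sum_{t=1}^T\omega_v(p_t)\,(X_t-p_t)^\top s_v\;\le\;L\,C_T .
\end{equation}

\section{Proofs (of Theorems~\ref{thm:main} and~\ref{thm:smooth})}

\subsection{Exact best responses}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
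Each $X_t=\BR(p_t)$ is a pair of pure strategies, and hence an outcome. Since
$\A$ is deterministic, $p_1,\ldots,p_T$ are its forecasts on the fixed sequence
$X_{1:T}$, so $C_T\le F$. Now
\begin{align*}
\frac1T\sum_{t=1}^T\gap(p_t)
&=\frac1T\sum_{t=1}^T(X_t-p_t)^\top Mp_t
 &&\text{by \eqref{eq:gap}}\\
&=\frac1T\sum_{v\in V}\sum_{t=1}^T\omega_v(p_t)\,(X_t-p_t)^\top Mv
 &&\text{by \eqref{eq:bary}}\\
&\le C_T
 &&\text{by \eqref{eq:holder}, as $\|Mv\|_\infty\le1$.}
\end{align*}
The smallest gap is at most the average, so the output is an $F$-NE.
\end{proof}

\subsection{Smooth best responses}

The smoothed procedure has $\BR_\delta$ built into its output, so
Theorem~\ref{thm:smooth} requires two properties of this map. Both appear
in~\cite{HK12}, the second with a larger constant. We prove them at the end of
the section.

\begin{Lem}\label{lem:smooth}
Write $B=\BR_\delta$. For all $p,q\in\Delta_{d^2}$,
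\[
\text{\rm(a)}\quad (q-B(p))^\top Mp\le2d\delta,\qquad\qquad
\text{\rm(b)}\quad \|B(p)-B(q)\|\le\frac2\delta\,\|p-q\| .
\]
\end{Lem}

Once more we bound the gap directly by \eqref{eq:holder}, with no passage
through fixed points.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For $v\in V$, let $s_v=M^\top\big(\BR(B(v))-B(v)\big)$, so that
$\|s_v\|_\infty\le2$. We have $\gap(B(v))=B(v)^\top s_v$ by \eqref{eq:gap}, and
$v^\top s_v\le2d\delta$ by (a). If $\omega_v(p_t)>0$, then $\|v-p_t\|\le\eps$,
and so by (b)
\begin{align*}
\gap(B(v))&\le(B(v)-v)^\top s_v+2d\delta\\
&\le(B(p_t)-p_t)^\top s_v+4\eps/\delta+2\eps+2d\delta .
\end{align*}
The last three terms sum to at most $8d\delta$, because $\eps=\delta^3\le1$.
Multiply by $\omega_v(p_t)/T$, sum over $v$ and $t$, and take expectations. The
past outcomes determine $p_t$, the conditional mean of $X_t$ is $B(p_t)$, and
$s_v$ is not random. We may therefore replace $B(p_t)$ by $X_t$ inside the
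expectation, and \eqref{eq:holder} yields
\[
\E\big[\gap(B(\hat v))\big]\le2F+8d\delta .
\]
By Markov's inequality, the gap exceeds $4F+22d\delta$ with probability less
than $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(a) Let $y=[p]_2$ and $y'=\Pi(y+\xi)$. Projection does not increase Euclidean
distances, so $\|y-y'\|\le\sqrt d\,\|\xi\|_2\le d\delta$. The row vector
$([q]_1-\BR_1(y'))^\top U_1$ has entries in $[-1,1]$ and its product with $y'$
is at most $0$. Hence its product with $y$ is at most $d\delta$. Average over
$\xi$, add the corresponding bound for the second player, and use \eqref{eq:M}.

(b) The vector $B(p)$ is the average of the $\Delta_{d^2}$-valued function
$(z_1,z_2)\mapsto\BR_1(\Pi z_2)\times\BR_2(\Pi z_1)$ over the cube of side
$2\delta$ centered at $([p]_1,[p]_2)\in\reals^{2d}$. Shifting this cube by $h$
along one axis changes its uniform density by at most $|h|/\delta$ in $L^1$, so
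it changes the average by at most $|h|/\delta$ in $\ell_1$. Move from the
center for $p$ to the center for $q$ one axis at a time. The total shift is
$\|[p-q]_1\|+\|[p-q]_2\|\le2\|p-q\|$.
\end{proof}

\section{Discussion and Open Problems}

The proof of Theorem~\ref{thm:main} never uses the precision. It applies even
to the triangulation with a single cell, whose test functions are the
coordinates of the forecast. So it is already $PPAD$-hard for a deterministic
forecaster to make the entries of the matrix
$\frac1T\sum_t(X_t-p_t)p_t^\top$ inverse polynomially small. Determinism is
what allows the outcome to be a best response to the forecast actually made.
For randomized forecasters, see the algorithms of~\cite{FP26} and the upper and
lower bounds of Peng~\cite{Pen25}. Our argument leaves two questions
unanswered:
\begin{itemize}
\item When the rate and the precision are both fixed constants, can a
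deterministic forecaster run in time quasi-polynomial in the number of
outcomes?
\item The reduction uses the fact that the test functions reproduce linear
functions, as in \eqref{eq:bary}. Which families without this property admit
efficient deterministic forecasters?
\end{itemize}

\end{document}
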